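# Stalling of Controlled Random Search in High Dimension and Linear Convergence of a Nonmonotone Population Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies two ways of renewing a population of points in derivative-free minimization. The first is that of Price's Controlled Random Search (CRS), where an accepted trial point replaces the worst individual. We prove that CRS1 and CRS2, run without bound constraints, stall on every affine function when the number $n$ of variables is large and the population has at most $e^{cn}$ individuals. With probability at least $1-e^{-cn}$ they never approach the minimum of a rank-one convex quadratic that has minimizers inside the initial box. The second way is nonmonotone. Trial points are drawn from a slightly inflated Gaussian fitted to the population, are tested against a reference value, and replace the whole population. With $O(n^4\log^2 n)$ individuals and parameters that depend only on $n$, this search converges linearly, almost surely, on every closed convex function whose initial level set is a convex body. The function may be nonsmooth and may take the value $+\infty$. Asymptotically each digit of accuracy costs $O(n^6\log^3 n)$ evaluations, whatever the conditioning. The same Gaussian trial points stall on affine functions if they replace the worst individual.

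**Key words:** Controlled random search, Derivative-free, Nonmonotone, Nonsmooth convex optimization

## 1. Introduction

We consider algorithms that minimize a function $f$ of $n$ variables by keeping $p$ points, forming random affine combinations of them, and comparing function values. Such an algorithm has no step length of its own: the spread of the population sets the scale of the search. It fails if the population contracts before it reaches a minimizer.

García-Palomares, González-Castaño and Burguillo-Rial (2006) combined a population with a nonmonotone acceptance test, in which a trial point may be worse than its parent as long as it stays below a reference value. They pointed out two gaps in the theory. The widely used CRS algorithms of Price (1977, 1983) had no convergence proof. Their own method, on a nonsmooth convex function, is only guaranteed to reach a point that cannot be improved along finitely many directions, and such a point need not be a minimizer.

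We address both gaps with three results.

* **CRS does not converge** (Theorem 2 and its corollary). For large $n$, and without bound constraints, CRS1 and CRS2 need a population exponential in $n$ to minimize a rank-one convex quadratic to constant accuracy. Subexponentially many restarts do not help.
* **Gaussian trial points do not repair it** (Proposition 3). If they are fitted to a large population, with little or no inflation, and replace the worst individual, the search still stalls on affine functions.
* **With nonmonotone replacement they converge** (Theorem 8). A population of polynomial size minimizes every closed convex function whose initial level set is a convex body. Convergence is almost sure and linear, at a rate that depends only on $n$.

This paper is organized as follows. Section 2 reviews earlier work and proves the two negative results. Section 3 describes the nonmonotone algorithm and proves its convergence. Section 4 fixes its parameters and applies it to the function that defeats CRS. Section 5 lists the limitations of the results.

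We close with the notation. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $z_+=\max(z,0)$, $z_-=\max(-z,0)$ and $\log_+z=(\log z)_+$. A prime marks a quantity after one iteration, and $\langle\cdot\rangle$ is an average over the population. Superscripts on vectors denote components. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $B$ is the closed unit ball. A convex body is a compact convex set with nonempty interior.

## 2. Controlled Random Search

Earlier work related to our results falls into four groups.

**Studies of CRS.** These are mainly numerical (Ali et al., 1997; Kaelo and Ali, 2006). Hendrix et al. (2001) study its rate of successful trials. One can force convergence by also sampling the whole domain (Solis and Wets, 1981), but the guarantee is then that of pure random search.

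**Gaussian refitting.** The cross-entropy method (Rubinstein, 1999) and estimation of distribution algorithms refit a Gaussian to selected points. Stalling on linear functions is known for infinite-population models of this kind (González et al., 2002). Gaussian adaptation (Kjellström and Taxén, 1981) tries to keep a Gaussian as wide as possible inside a slowly shrinking level set. Our algorithm is a population form of that idea.

**Evolution strategies.** Convergence has been studied on smooth scaling-invariant functions (Touré et al., 2021), on quadratics (Gissler, 2024; Kimura and Akimoto, 2026), and near local minima through quadratic models (Gissler, 2026).

**Cuts and random walks.** Nonsmooth convex functions can be minimized from their values by cutting methods (Protasov, 1996) and by random walks (Bertsimas and Vempala, 2004). Protasov needs $O(n^2\log n)$ evaluations per digit, and this dependence on $n$ is nearly optimal for deterministic methods (Kerger, 2026). We do not improve that count. Our question is whether a population that is only sampled and selected can converge on this class.

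Table I gives Price's iteration. As in the unconstrained setting of García-Palomares et al. (2006), trial points are not confined to a box.

*Table I.* One iteration of CRS

| Step | Population $x_1,\dots,x_p$, with $p\ge n+1$ |
|---|---|
| 1 | CRS1: draw distinct indices $i_1,\dots,i_n,j$ uniformly. CRS2: let $i_1$ be the index of the best point, and draw the other $n$ distinct indices uniformly from the rest. |
| 2 | Set $y=\frac2n(x_{i_1}+\dots+x_{i_n})-x_j$. |
| 3 | If $f(y)<\max_i f(x_i)$, replace a worst point by $y$. |

Let $f$ be affine. Put $\mu=\langle f(x_i)\rangle$ and $z_i=f(x_i)-\mu$, and define

$$d=\max_i z_i,\qquad r=-\min_i z_i,\qquad \rho=\max(r,2d),\qquad a=\langle z_+\rangle=\langle z_-\rangle .$$

Then $a\le d$ and $\rho\le pd$. The deviation of the trial value is

$$e=f(y)-\mu=\zeta-z_j,\qquad \zeta=\tfrac2n(z_{i_1}+\dots+z_{i_n}).$$

Let $t=(d-e)_+$. The trial is accepted exactly when $t>0$, and $\mu'=\mu-t/p$. Always $|\zeta|\le2\rho$, $|e|\le3\rho$ and $e_-\le t\le4\rho$.

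We show that every decrease of $\mu$ is paid for by a loss of spread. The variance alone does not detect this, since a reflection between two equal clusters preserves it to first order. We therefore give extra weight to the lower side:

$$H=\langle z^2+z_-^2\rangle,\qquad W=\rho^2+108H,\qquad \rho^2\le W\le217\rho^2 .$$

LEMMA 1. *Let $\eta=1/2400$, let $n$ be large enough, and let $n+1\le p\le\exp(\eta^2n/50)$. Fix a population with $\rho>0$. Then $\mathbb Et\ge\rho/p$, and always $W'\le CW$. There is a random variable $Y$ with*

$$|Y|\le C\rho t,\qquad \mathbb EY\le-\tfrac12\rho\,\mathbb Et,$$

*such that $W'\le W+Y/p$ outside an event of probability at most $\exp(-\eta^2n/18)$.*

*Proof.* All new values lie within $3\rho$ of $\mu$, so $W'\le CW$.

For CRS1, $\mathbb E\zeta=\mathbb Ez_j=0$. For CRS2, $\mathbb Ez_j=r/(p-1)$ and $-2r/n\le\mathbb E\zeta\le0$. In both cases $\mathbb Ee\le0$, and hence $\mathbb Et\ge d\ge\rho/p$.

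The exceptional event is $\{\zeta<-\eta\rho\}$. The $z_i$ lie in an interval of length $3\rho/2$, and $\mathbb E\zeta\ge-\eta\rho/2$ for large $n$. Hoeffding's (1963) inequality for sampling without replacement bounds the probability of this event by $\exp(-\eta^2n/18)$, which is at most $\eta/(8p)$. Also $\mathbb E(z_j)_+\le pa/(p-1)\le a+\eta\rho$. Therefore

$$\mathbb Ee_-\le\mathbb E(z_j)_++\mathbb E\zeta_-\le a+3\eta\rho,\qquad \mathbb E(t\zeta_-)\le2\eta\rho\,\mathbb Et. \tag{1}$$

*Change of $H$.* The function $h(z)=z^2+z_-^2$ has an increasing, 4-Lipschitz derivative, whose population average is $-2a$. An accepted trial replaces the deviation $d$ by $e<d$ and then adds $t/p$ to all deviations. Thus, whether or not the trial is accepted,

$$p(H'-H)\le g:=-t(d+e)+e_-^2-2at+2t^2/p,\qquad |g|\le C\rho t .$$

Since $d+e\ge\zeta$, we have

$$-t(d+e)\le-(d^2-e^2)_++t\zeta_-\le-\tfrac12d(d-|e|)+t\zeta_-,\qquad e_-^2\le de_-+t\zeta_- .$$

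Moreover $\mathbb E|e|\le2\mathbb Ee_-$, because $\mathbb Ee\le0$, and $2t^2/p\le\eta\rho t$ for large $n$. With (1) and $d\le\mathbb Et$ this gives

$$\mathbb Eg\le-\tfrac12d^2+2d\,\mathbb Ee_--2a\,\mathbb Et+5\eta\rho\,\mathbb Et\le-\tfrac12d^2+11\eta\rho\,\mathbb Et. \tag{2}$$

*Change of $\rho$.* Outside the exceptional event, $-e\le d+\eta\rho\le\rho$. Hence

$$\rho'\le\max(\rho-t/p,\;2d+2t/p).$$

Recall that $t\le4\rho$ and that $p$ is large. If $\rho>3d$, it follows that $\rho'^2\le\rho^2-\rho t/p$, and we set $Y=-\rho t+108g$. If $\rho\le3d$, it follows that $\rho'^2\le\rho^2+5\rho t/p$, and we set $Y=5\rho t+108g$.

In the second case (1) gives $\mathbb Et\le d+\mathbb Ee_-\le3d$, so $54d^2\ge6\rho\,\mathbb Et$. In both cases (2) now yields $\mathbb EY\le(-1+1188\eta)\rho\,\mathbb Et\le-\frac12\rho\,\mathbb Et$. □

THEOREM 2 (Stalling). *There are absolute constants $c,C,n_0$ with the following property. Let $n\ge n_0$ and $n+1\le p\le e^{cn}$. Run CRS1 or CRS2, as in Table I, on an affine function, from any population with best value $f_b$ and worst value $f_w$. Then for every $\Delta>0$*

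$$\Pr\{\text{some trial value is ever at most } f_b-\Delta\}\le\left(\frac{C(f_w-f_b)}{\Delta}\right)^{cn}.$$

*In particular, the values are almost surely bounded below.*

*Proof.* Put $L=\mu-(f_b-\Delta)$ and $Z=W/L^2$. Stop the process when $L<4000\rho$. If $\rho=0$, the population never changes again.

Otherwise, before stopping we have $L'\ge L/2>0$ and $(L/L')^2\le\exp(4t/(pL))$. Outside the exceptional event of Lemma 1,

$$\frac{Z'}{Z}\le \exp X,\qquad X=\frac1p\Big(\frac YW+\frac{t}{1000\rho}\Big).$$

By Lemma 1 and $W\le217\rho^2$,

$$\mathbb EX\le-\frac{\mathbb Et}{1000p\rho},\qquad |X|\le\frac Cp,\qquad \mathbb EX^2\le\frac{C\,\mathbb Et}{p^2\rho}.$$

Let $\kappa=c_1n$, with $c_1$ a small absolute constant. Since $\kappa\le c_1p$,

$$\mathbb E\exp(\kappa X)\le1+\kappa\mathbb EX+\kappa^2\mathbb EX^2\le1-\frac{\kappa\,\mathbb Et}{2000p\rho}\le1-\frac{\kappa}{2000p^2}.$$

On the exceptional event $Z'/Z\le C$. For small $c_1$, its contribution to $\mathbb E(Z'/Z)^\kappa$ is at most $C^\kappa\exp(-\eta^2n/18)\le\exp(-\eta^2n/20)$. This is less than $\kappa/(2000p^2)$ for large $n$.

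Hence the stopped process $Z^\kappa$ is a nonnegative supermartingale. At the stopping time $Z>4000^{-2}$, so the probability of ever stopping is at most $(4000^2Z_0)^\kappa$. Here $Z_0\le868(f_w-f_b)^2/\Delta^2$.

If the process never stops, all population values remain at least $\mu-\rho>f_b-\Delta$. A trial with value at most $f_b-\Delta$ would have been accepted, so none occurs. □

COROLLARY. *Let*

$$f(x)=\Big(\frac12-\frac1n\sum_{k=1}^nx^k\Big)^2, \tag{3}$$

*which vanishes at $(\frac12,\dots,\frac12)$. Draw the initial population independently and uniformly from $[-1,1]^n$. For a suitable absolute $c$, all large $n$ and $n+1\le p\le e^{cn}$, with probability at least $1-e^{-cn}$ every point ever evaluated by CRS1 or CRS2 has $f>1/16$.*

*Proof.* Let $l(x)=-\frac1n\sum_kx^k$ and let $\theta$ be a small absolute constant. By Hoeffding's inequality, all initial points have $|l|\le\theta$, except with probability $2p\exp(-n\theta^2/2)$.

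Apply Theorem 2 to $l$ with $\Delta=1/8$. The run on $l$ never produces a value $l\le-1/4$, except with probability $2^{-cn}$. Now $f=(l+\frac12)^2$ is increasing in $l$ for $l>-1/2$. The runs on $f$ and on $l$ therefore coincide on this event. □

With $p=5^n$, the initial sample alone contains a point of $[\frac14,\frac34]^n$ with probability tending to one. The population that CRS needs to reach the value $1/16$ on (3) is thus $e^{\Theta(n)}$, as for pure random search.

The reflection is not the only cause of the failure.

PROPOSITION 3. *Let $0\le\alpha\le0.01$ and let $p$ exceed an absolute constant. In Table I, draw $y$ instead from the Gaussian whose mean is the current population mean and whose covariance is the current population covariance divided by $1-\alpha$. On an affine function, in any dimension, the population values are almost surely bounded below.*

*Proof.* Let $s^2=\langle z^2\rangle$ and $V=s^4+\langle z_-^4\rangle\le(p+1)s^4$. If $s=0$, nothing changes. Otherwise scale so that $s=1$. Then $e$ is centered Gaussian with variance $\sigma^2=1/(1-\alpha)$.

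Put $\bar d=\min(d,2)$ and $\bar t=(\bar d-e)_+\le t$. The new variance is at most the new second moment about the old mean. The function $z_-^4$ is nonincreasing, so the shift $t/p$ may be replaced by $\bar t/p$ in an upper bound. These observations give

$$s'^2\le1+\frac{(e^2-\bar d^2)\mathbf 1_{e<0}}p,\qquad p\big(\langle z_-^4\rangle'-\langle z_-^4\rangle\big)\le e_-^4-4\bar t\langle z_-^3\rangle+\frac{6\bar t^2}p .$$

Since $\mathbb E\bar t\ge\bar d$,

$$p\,\mathbb E(V'-V)\le\sigma^2+\tfrac32\sigma^4-\big(\bar d^2+4\bar d\langle z_-^3\rangle\big)+C/p. \tag{4}$$

The term in parentheses is at least 3. This is clear if $d\ge2$. If $d<2$, the numbers $w_i=d-z_i\ge0$ satisfy $\langle w\rangle=d$ and $\langle w^2\rangle=1+d^2$. The function $\chi(w)=(w-d)_+^3/w$, with $\chi(0)=0$, is convex. Jensen's inequality with weights proportional to $w_i$ gives

$$\langle z_-^3\rangle=\langle w\chi(w)\rangle\ge d\,\chi(d+1/d)=\frac1{d(1+d^2)},$$

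and $d^2+4/(1+d^2)\ge3$.

The right side of (4) is therefore at most $-1/4$. Undoing the scaling, $\mathbb EV'\le\big(1-\frac1{4p(p+1)}\big)V$. So the sum of $\mathbb Es$ over all iterations is finite. The expected decrease of $\mu$ in one iteration is at most $Cs$, and all values lie within $\sqrt p\,s$ of $\mu$. The claim follows. □

## 3. Nonmonotone Population Algorithm

Table II keeps the Gaussian trial points and changes the replacement rule. Trial points are compared only with a reference value $\varphi$, in the manner of Grippo et al. (1986) and García-Palomares et al. (2006). The old population is dropped, including its best point. Only a small fraction of the accepted points is discarded, so $\varphi$ falls slowly and the population has time to spread over the level set

$$K(\varphi)=\{x:f(x)\le\varphi\}.$$

*Table II.* One generation of the nonmonotone population search

| Step | Parameters $\alpha,p,q$; mean $m$, covariance $\Sigma\succ0$, reference value $\varphi$ |
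|---|---|
| 1 | Draw independent points from $N(m,\Sigma)$ until $p+q$ of them satisfy $f\le\varphi$. |
| 2 | Order these so that $f(x_1)\le\dots\le f(x_{p+q})$. Keep $x_1,\dots,x_p$ and set $\varphi'=f(x_{p+1})$. |
| 3 | Set $m'=\frac1p\sum_{i\le p}x_i$ and $\Sigma'=\frac1{(1-\alpha)p}\sum_{i\le p}(x_i-m')(x_i-m')^T$. |

Let $P_i$ be the probability that a trial point is accepted in generation $i$, for $i\ge0$. Write $f^*=\min f$ and $\ell=\log(1/\alpha)$. We make the following assumptions.

**A1.** The function $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ has closed convex level sets $K(\lambda)$. The value $\varphi_0$ is finite and $K(\varphi_0)$ is a convex body.

**A2.** The set $\{f=\lambda\}$ has volume zero for every $\lambda\le\varphi_0$.

**A3.** For a sufficiently small absolute constant $c_0$,

$$0<\alpha\le c_0/n,\qquad p\ge\alpha^{-4}\ell^2,\qquad 1\le q\le c_0\,p\,\alpha^2/\ell .$$

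Assumption **A2** will be removed for convex $f$.

Let $\gamma$ be the standard Gaussian measure. A random vector is isotropic if it has mean zero and identity covariance. We use five known facts.

**F1.** Affine images and independent sums of log-concave vectors are log-concave. For convex sets, $\gamma((1-\theta)K_1+\theta K_2)\ge\gamma(K_1)^{1-\theta}\gamma(K_2)^\theta$ when $0\le\theta\le1$ (Prékopa, 1973).

**F2.** The covariance of $\gamma$ conditioned on a convex body is at most $I$ (Brascamp and Lieb, 1976).

**F3.** If $\gamma(K)\le\frac12$, then $\liminf_{s\downarrow0}(\gamma(K+sB)-\gamma(K))/s\ge\sqrt{2/\pi}\,\gamma(K)$. This follows from Gaussian isoperimetry (Borell, 1975).

**F4.** An isotropic log-concave real variable has density at most 1 and is nonnegative with probability at least $1/e$. In $\mathbb R^n$, an isotropic log-concave $X$ satisfies $\Pr(\|X\|>t\sqrt n)\le e^{1-t}$ (Lovász and Vempala, 2007, Section 5).

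**F5.** For $p\ge k$ independent copies $X_i$ of an isotropic log-concave vector in $\mathbb R^k$, one has $\|\frac1p\sum X_iX_i^T-I\|\le C\sqrt{k/p}$ with probability at least $1-3e^{-c\sqrt k}$ (Adamczak et al., 2011).

For a convex body $K$, let $b$ and $S$ be the mean and covariance of $\gamma$ conditioned on $K$. Write $\mathbb E_K$ for expectation under this law, and put

$$T=\mathbb E_K(n-\|\xi\|^2)=\operatorname{tr}(I-S)-\|b\|^2,\qquad \Gamma=\|b\|^2+\|S-(1-\alpha)I\|_F^2 .$$

Call $K$ *balanced* if $\Gamma\le\beta:=\alpha^2/(64\ell)$. This means that an exact refit would almost reproduce $\gamma$. The next lemma shows that this can happen only when the Gaussian is comparable to the whole of $K$ in every direction. Dilations of Gaussian integrals were used for a related purpose by Lee and Valiant (2016).

LEMMA 4. *Assume **A3** and let $K$ be a convex body.*

*(a) If $\gamma(K)\le\frac12$, then $\|b\|^2+\|I-S\|_F^2\ge1/(100n)$.*

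*(b) If $K$ is balanced, then $\gamma(K)>\frac12$, and every $u\in K$ satisfies $\|u\|\le20n\sqrt\ell$ and $T+b^Tu\le1$.*

*Proof.* (a) Suppose the inequality fails. Then $\|b\|<0.1$, $S\succeq0.9I$ and $T\le\sqrt n\|I-S\|_F<0.1$. By F1 and F4, every unit vector $v$ satisfies

$$\max_{\xi\in K}v^T\xi\ge v^Tb+\sqrt{0.9}/e\ge1/5 .$$

Thus $K\supseteq\frac15B$, and $(1+s)K\supseteq K+\frac s5B$. The derivative of $\gamma((1+s)K)$ at $s=0$ is $\gamma(K)T$. So F3 gives $T\ge\frac15\sqrt{2/\pi}>0.1$, a contradiction.

(b) We have $\|I-S\|_F\le2\alpha\sqrt n$. Hence $T\le2\alpha n$ and $\|b\|^2+\|I-S\|_F^2\le5n\alpha^2<1/(100n)$. By (a), $\gamma(K)>\frac12$, and consequently $0\in K$.

Let $u\in K$ and let $\psi\ge0$ be Lipschitz. The field $\psi(\xi)(\xi-u)e^{-\|\xi\|^2/2}$ has nonnegative outward flux through the boundary of $K$. The divergence theorem gives

$$\mathbb E_K\big[\psi\,(n-\|\xi\|^2+u^T\xi)+(\xi-u)^T\nabla\psi\big]\ge0. \tag{5}$$

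For $u\ne0$, put $w=u^T\xi/\|u\|$ and $R=2\sqrt\ell$. Apply (5) at the point $u$ with $\psi=(R+w)_+$, and at the point $0$ with $\psi=(R-w)_+$. These two functions add up to $2R+(|w|-R)_+$. Adding the two inequalities gives $0\le\|u\|A_1+A_2$, where

$$A_1=\mathbb E_K\big[w(R+w)_+-\mathbf 1_{w>-R}\big],$$

$$A_2=2RT+\mathbb E_K\big[(|w|-R)_+(n-\|\xi\|^2)+|w|\mathbf 1_{|w|>R}\big].$$

The conditioned law is at most $2\gamma$, and $e^{-R^2/2}=\alpha^2$. Therefore

$$A_1\le\mathbb E_K[w^2+Rw-1]+\alpha^2\le-\alpha+\sqrt\beta+\beta+R\sqrt\beta+\alpha^2\le-\alpha/2,$$

$$A_2\le4R\alpha n+2(n+1)\alpha^2\le5R\alpha n .$$

It follows that $\|u\|\le10Rn=20n\sqrt\ell$. Finally $T+b^Tu\le2\alpha n+20n\sqrt{\ell\beta}=4.5\,\alpha n\le1$. □

In the next three lemmas we assume **A1–A3** and examine one generation, conditionally on the past. The algorithm is affine invariant, so we use coordinates in which the trial law is $\gamma$. Put

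$$K=K(\varphi),\quad K'=K(\varphi'),\quad P=\gamma(K),\quad \tilde P=\gamma(K'),\quad \delta=\log(P/\tilde P).$$

From now on $b,S,T,\Gamma$ refer to $K'$. The next acceptance probability $P'$ is the mass of $K'$ under $N(m',\Sigma')$. Let $\delta_0=q/(24p)$, and call the generation *productive* if $K'$ is balanced and $\delta\ge\delta_0$.

LEMMA 5. *(a) Given $\varphi'$, the $p$ retained points, taken in random order, are independent with law $\gamma$ conditioned on $K'$. Moreover*

$$\mathbb E\delta\le q/p,\qquad \mathbb Ee^{k\delta}\le e^{k\alpha}\quad(k=1,2),\qquad \Pr(\delta<\delta_0)\le\tfrac14 .$$

*(b) In a productive generation,*

$$\operatorname{vol}K\ge\big(1+\tfrac12\delta_0(40n\sqrt\ell)^{-n}\big)\operatorname{vol}K' .$$

*If in addition $f$ is convex and $\varphi'>f^*$, then $\varphi-f^*\ge(1+\delta_0)(\varphi'-f^*)$.*

*Proof.* (a) We use the order-statistics argument of nested sampling (Skilling, 2006). By **A2**, the numbers $\gamma(K(f(x)))/P$ attached to the $p+q$ accepted points are independent and uniform on $(0,1)$. Conditioning on the $(p+1)$-th smallest gives the first assertion.

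The same representation shows that $\delta$ has the law of $\sum_{j=1}^qE_j/(p+j)$, with independent standard exponential variables $E_j$. Thus $\mathbb E\delta\le q/p$ and $\mathbb Ee^{k\delta}\le e^{2kq/p}\le e^{k\alpha}$. Since $q\le p$, Chernoff's bound gives

$$\Pr(\delta<\delta_0)\le\Pr\Big(\sum_jE_j<q/12\Big)\le(e/12)^q\le\tfrac14 .$$

(b) By Lemma 4, $\operatorname{vol}K'\le(40n\sqrt\ell)^n$, while

$$\operatorname{vol}(K\setminus K')\ge\gamma(K\setminus K')=\tilde P(e^\delta-1)\ge\delta_0/2 .$$

This proves the first claim.

For the second, let $u$ be a minimizer and $s_1=(\varphi-f^*)/(\varphi'-f^*)\ge1$. Convexity of $f$ gives $K\subseteq u+s_1(K'-u)$. By F1, the function $s\mapsto\log\gamma(u+s(K'-u))$ is concave. Its derivative at $s=1$ is $T+b^Tu$, which is at most 1 by Lemma 4. Hence $\delta\le s_1-1$. □

Let $\hat b=m'$ and $\hat S=(1-\alpha)\Sigma'$ be the sample mean and covariance of the retained points. We measure the sampling error by

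$$\omega=\log\det(\hat SS^{-1}),\qquad \mathcal E=\operatorname{tr}(\hat S^{-1}S)-n+\omega+(\hat b-b)^T\hat S^{-1}(\hat b-b)\ge0 .$$

LEMMA 6. *Condition also on $\varphi'$. Almost surely $\hat S\succ0$ and $P'\ge p^{-n}$. Also $\mathbb E\omega_-^2\le C(n\log p)^2$. There is an event $G$ of probability at least $1-6p^{-4n}$ on which $\mathcal E\le\alpha$ and $\omega\le1$, and $\mathbb E[\mathcal E\mathbf 1_G]\le Cn^2/p$.*

*Proof.* The vectors $X_i=S^{-1/2}(x_i-b)$ are independent, isotropic and log-concave. Let $\bar X$ and $M$ be their sample mean and covariance. Then $\omega=\log\det M$.

Put $Y_k=(X_{2k}-X_{2k-1})/\sqrt2$. We have $M\succeq\frac1p\sum_{k\le n}Y_kY_k^T$. So $\det M\ge p^{-n}\prod_kh_k^2$, where $h_k$ is the distance from $Y_k$ to the span of its predecessors. By F1 and F4, $\Pr(h_k\le s)\le2s$. This proves nonsingularity and the bound on $\omega_-$.

For the bound on $P'$, use coordinates in which $\hat b=0$ and $\hat S=I$. In any unit direction the retained points have mean 0, variance 1 and minimum at least $-\sqrt p$. The variance is at most the maximum times the absolute value of the minimum, so the maximum is at least $p^{-1/2}$. Hence $K'$ contains $p^{-1/2}B$, and with it the centered cube of half-side $(np)^{-1/2}$. This cube has mass at least $p^{-n}$ under $N(0,I/(1-\alpha))$.

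Let $t_*=4n\log p$ and $\sqrt n\le t\le t_*$. By **A3**, $\log p/\sqrt p\le6\alpha^2$, so $nt_*/\sqrt p\le24c_0^2$. Append independent standard normal coordinates to the $X_i$ and apply F5 in dimension $\lceil Ct^2\rceil$. Apply F4 to the isotropic log-concave vector $\sqrt p\,\bar X$. With probability at least $1-6e^{-t}$ we obtain

$$\|\bar X\|^2\le nt^2/p,\qquad \|M-I\|\le Ct/\sqrt p\le\tfrac12 .$$

Since $1/\lambda-1+\log\lambda\le(\lambda-1)^2/\lambda$, these inequalities imply $\mathcal E\le Cnt^2/p$ and $\omega\le Cnt/\sqrt p$.

Let $G$ be this event for $t=t_*$. On $G$ we have $\mathcal E\le Cn^3\alpha^4\le\alpha$ and $\omega\le Cn^2\alpha^2\le1$. Integrating the tail bound over $t$ gives $\mathbb E[\mathcal E\mathbf 1_G]\le Cn^2/p$. □

The potential that drives the proof is

$$J=2\log P+\alpha\log\det\Sigma .$$

It rewards both frequent acceptance and a wide population. Its increments do not depend on the coordinates.

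LEMMA 7. *(a) There is a random variable $\mathcal L\ge0$ such that*

$$J'-J\ge\tfrac\beta4\,\mathbf 1_{\{K'\text{ is not balanced}\}}-\mathcal L,\qquad \mathbb E\mathcal L\le\beta/16 .$$

*Its second moment is bounded in terms of $n,\alpha,p,q$ alone.*

*(b) For $k=1,2$, we have $\mathbb E(P')^{-k}\le e^{-\alpha}P^{-k}+C\alpha$.*

*Proof.* Let $\Lambda$ be the density of $N(m',\Sigma')$ with respect to $\gamma$. Then $P'=\tilde P\,\mathbb E_{K'}\Lambda$, so $\log(P'/\tilde P)\ge\mathbb E_{K'}\log\Lambda$. This is the inequality behind the EM algorithm (Dempster et al., 1977); Akimoto and Ollivier (2013) use a related argument for stochastic search. Evaluating the right side gives

$$2\log\frac{P'}{\tilde P}\ge\|b\|^2+\operatorname{tr}S-(1-\alpha)n-\log\det S+n\log(1-\alpha)-(1-\alpha)\mathcal E-\alpha\omega. \tag{6}$$

By F2, the eigenvalues $\lambda_1,\dots,\lambda_n$ of $S$ lie in $(0,1]$.

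(a) Add $\alpha\log\det\Sigma'=\alpha(\log\det S+\omega-n\log(1-\alpha))$ to (6). The terms in $\omega$ cancel. With $\lambda_0=1-\alpha$ we get

$$J'-J+2\delta\ge\|b\|^2+\sum_{j=1}^n\Big(\lambda_j-\lambda_0-\lambda_0\log\frac{\lambda_j}{\lambda_0}\Big)-\mathcal E\ge\frac\Gamma4-\mathcal E .$$

The last step holds because each summand, as a function of $\lambda_j$, vanishes to first order at $\lambda_0$ and has second derivative at least $\frac12$ on $(0,1]$. We use this bound on $G$.

Outside $G$ a crude bound is enough. The conditioned density is at most $(2\pi)^{-n/2}/\tilde P$, and its entropy is at most $\frac12\log\det(2\pi eS)$. Hence $\log\det S\ge2\log\tilde P-n$. Together with $P'\ge p^{-n}$, this gives

$$J'-J+2\delta\ge-2n\log p-\alpha n-\alpha\omega_- .$$

We may therefore take

$$\mathcal L=2\delta+\mathcal E\mathbf 1_G+\big(\tfrac\beta4+2n\log p+\alpha n+\alpha\omega_-\big)\mathbf 1_{G^c}.$$

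Lemmas 5 and 6 bound its second moment. With the Cauchy–Schwarz inequality they also give

$$\mathbb E\mathcal L\le2q/p+Cn^2/p+Cp^{-2n}\,n\log p .$$

This is at most $\beta/16$ when $c_0$ is small.

(b) Use $\lambda-1-\log\lambda\ge\frac12(1-\lambda)^2$ on $(0,1]$, and $\alpha+\log(1-\alpha)\ge-\alpha^2$. On $G$, inequality (6) yields

$$2\log(P'/\tilde P)\ge\tfrac12\big(\|b\|^2+\|I-S\|_F^2\big)-3\alpha .$$

So on $G$ we always have $P'\ge e^{-2\alpha}\tilde P$. If also $\tilde P\le\frac12$, Lemma 4(a) gives $P'\ge e^{2\alpha}\tilde P$. In either case

$$(P')^{-k}\le e^{-2k\alpha}e^{k\delta}P^{-k}+C\alpha .$$

The complement of $G$ contributes at most $6p^{-4n}p^{2n}\le\alpha$ to the expectation. Now apply Lemma 5(a). □

THEOREM 8 (Convergence). *Assume **A1** and **A3**, and start from any $m_0$ and any $\Sigma_0\succ0$.*

*(a) If **A2** holds, then almost surely $\operatorname{vol}K(\varphi_i)\to0$ geometrically, at a rate bounded in terms of $n,\alpha,p,q$ alone. If $f$ is also continuous, then $\varphi_i\to f^*$ almost surely.*

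*(b) Let $f$ be convex; **A2** is not required. For $0<\varepsilon<1$, the expected number of evaluations until $\varphi-f^*\le\varepsilon(\varphi_0-f^*)$ is at most*

$$Cp\left[\frac pq\log\frac1\varepsilon+\frac{\ell}{\alpha^2}\Big(\frac1{P_0}+\alpha\log_+\frac{\operatorname{vol}K(\varphi_0)}{\sqrt{\det\Sigma_0}}\Big)\right]. \tag{7}$$

*Moreover, if $\varphi(k)$ is the reference value after $k$ evaluations, then almost surely*

$$\limsup_{k\to\infty}\frac1k\log\big(\varphi(k)-f^*\big)\le-\frac{c\,q}{p^2}. \tag{8}$$

*Proof.* Assume **A2** for now.

*Productive generations.* Since $P_i\le1$ and $P_i\sqrt{\det\Sigma_i}\le\operatorname{vol}K(\varphi_0)$, we have $J_i\le2\alpha\log\operatorname{vol}K(\varphi_0)$. Thus, for all $i$,

$$J_i-J_0\le D_0:=2\log\frac1{P_0}+2\alpha\log_+\frac{\operatorname{vol}K(\varphi_0)}{\sqrt{\det\Sigma_0}} .$$

By Lemma 7(a), the number of unbalanced generations among the first $j$ is at most

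$$\frac4\beta\Big(D_0+\sum_{i<j}\mathcal L_i\Big).$$

Each generation has $\delta<\delta_0$ with conditional probability at most $\frac14$. Let $N_j$ be the number of productive generations among the first $j$. For every bounded stopping time $\tau$ we conclude that

$$\mathbb EN_\tau\ge\tfrac12\mathbb E\tau-4D_0/\beta. \tag{9}$$

The strong law for martingale differences with bounded second moments gives, in the same way,

$$\liminf_{j\to\infty}N_j/j\ge\tfrac12\quad\text{almost surely}. \tag{10}$$

The volume statement in (a) follows from (10) and Lemma 5(b). If $f$ is continuous, every $K(\lambda)$ with $\lambda>f^*$ has positive volume, so $\varphi_i\to f^*$.

*Cost of the generations.* The number of evaluations in generation $i$ has conditional mean $(p+q)/P_i$, and conditional second moment at most $2(p+q)^2/P_i^2$. Summing Lemma 7(b) with $k=1$ gives

$$\mathbb E\sum_{i<\tau}\frac1{P_i}\le\frac2{\alpha P_0}+C\,\mathbb E\tau. \tag{11}$$

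With $k=2$, Lemma 7(b) gives $\sup_i\mathbb EP_i^{-2}<\infty$. The martingale strong law therefore applies to the variables $1/P_{i+1}$ and to the costs. Together with Lemma 7(b) for $k=1$, it first gives $\limsup_j\frac1j\sum_{i<j}1/P_i\le C$. It then shows that, almost surely, the first $j$ generations cost at most $Cpj$ evaluations for all large $j$.

*Convex functions.* Let $\tau$ be the first index at which the required accuracy holds. The reference values never increase, so Lemma 5(b) gives

$$N_{\min(\tau,j)}\le1+\frac{\log(1/\varepsilon)}{\log(1+\delta_0)}\le1+48\frac pq\log\frac1\varepsilon .$$

Insert this in (9) and let $j\to\infty$:

$$\mathbb E\tau\le2+96\frac pq\log\frac1\varepsilon+\frac{8D_0}\beta .$$

Now (11) gives (7). Statement (8) follows from (10), Lemma 5(b) and the almost sure bound on the cost.

*Removal of **A2**.* For convex $f$ and $\lambda>f^*$, the set $\{f=\lambda\}$ lies in the boundary of $K(\lambda)$ and has volume zero. On the set of minimizers, redefine $f(x)$ as $f^*-1/(1+\|x\|)$. The new function satisfies **A1** and **A2**. Its run agrees with the original one until the original reference value reaches $f^*$, after which there is nothing to prove. The convex part of Lemma 5(b) uses only the level sets above $f^*$, and these are unchanged. □

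## 4. Implementation and an Example

The algorithm uses $f$ only through comparisons. Theorem 8 therefore also applies when an unknown strictly increasing transformation of $f$ is observed. After the first generation no matrix has to be formed, since a trial point can be drawn as

$$y=m+\frac1{\sqrt{(1-\alpha)p}}\sum_{i=1}^p\xi_i(x_i-m)$$

with independent standard normal numbers $\xi_i$. As in CRS, it is a random affine combination of the population.

Convex constraints are imposed by setting $f=+\infty$ at infeasible points. No projection and no description of the feasible set are needed.

PROPOSITION 9. *Let $n\ge2$, $\alpha=c_0/n$, $p=\lceil\alpha^{-4}\ell^2\rceil$ and $q=\lfloor c_0p\alpha^2/\ell\rfloor$. Let $f$ be convex and satisfy **A1**. Then $p=O(n^4\log^2n)$, and the right side of (8) is at most $-c/(n^6\log^3n)$. If also $m_0+rB\subseteq K(\varphi_0)\subseteq m_0+RB$ and $\Sigma_0=r^2I/(2n)$, the expected number of evaluations to reach relative accuracy $\varepsilon$ is*

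$$O\Big(n^6\log^3n\;\log\frac{2R}{r\varepsilon}\Big).$$

*Proof.* Both $p/q$ and $\ell/\alpha^2$ are $O(n^2\log n)$. For the stated start, Markov's inequality gives $P_0\ge\frac12$, and the volume ratio in (7) is at most $(CR/r)^n$. □

We return to the function (3). Its level sets are unbounded, but it depends only on $l(x)=-\frac1n\sum_kx^k$. The images under $l$ of the points in Table II follow the same algorithm in one dimension, and the parameters of Proposition 9 also satisfy **A3** in that dimension.

Take $m_0=0$ and $\Sigma_0=I/3$, the mean and covariance of the box $[-1,1]^n$. Take $\varphi_0=9/4$, the maximum of $f$ on the box. The projected level set is $[-2,1]$, the projected variance is $1/(3n)$, and $P_0\ge\frac12$. By Theorem 8 the search converges almost surely. It reaches $f\le1/16$ in $O(n^6\log^3n)$ expected evaluations, whereas CRS1 and CRS2 need exponentially many.

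## 5. Final Remarks

When the worst individual is replaced at every success, both kinds of trial points studied here lose spread as the population descends a slope, and the total descent is finite. With a slowly decreasing reference value, the potential $J$ forces the population to match the shape of the level set in most generations.

The results have the following limits.

**Variants of CRS.** Theorem 2 is asymptotic in $n$, and its constants are poor. It does not cover rejection of trial points outside a box, or later variants with interpolation or local mutation. It also says nothing about strongly convex quadratics.

**Efficiency.** The exponents in Proposition 9 are large, and we do not claim that they are sharp. We have run no numerical experiments.

**Class of functions.** The polynomial rate is proved for convex functions. For the quasiconvex functions of Theorem 8(a), the rate we obtain is exponentially small in $n$. Nothing is claimed for multimodal functions.

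It remains open whether Price's reflection, combined with the replacement rule of Table II, minimizes convex functions with high probability at polynomial cost.
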